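\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\probname}[1]{\textnormal{\textsc{#1}}}
\newcommand{\gm}{\probname{Gerrymandering}}
\newcommand{\uwgm}{\probname{Unit Weight Gerrymandering}}
\newcommand{\pk}{\probname{Packing}}
\newcommand{\is}{\probname{Independent Set}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cc}{cc}
\DeclareMathOperator{\rank}{rank}

\newcommand{\problembox}[3]{\par\medskip\noindent
\fbox{\parbox{0.96\linewidth}{\probname{#1}\\[2pt]
\textbf{Input:} #2\\[2pt]
\textbf{Problem:} #3}}\par\medskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Two-Party Unit Weight Gerrymandering Is\\
Fixed Parameter Tractable in Planar Graphs}
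\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An electoral map is usually planar, has few districts, and is contested by few parties.
\gm{} asks whether a graph of voters can be cut into $k$ connected districts, of any sizes, so that a preferred candidate wins a plurality of them outright.
Fraser et al.\ (SAGT 2023) showed that it is W[2]-hard in $k$ even on unit weight trees, but their elections have unboundedly many candidates.
We prove that with two candidates and unit weights, the problem can be solved on every $n$-vertex planar graph in time $2^{O(\sqrt{k})}n^{O(1)}$, which is optimal under the Exponential Time Hypothesis.
In the same setting, it is FPT on graphs excluding any fixed topological minor, and it is XP but W[1]-hard on general graphs.
Neither restriction on the election can be dropped.
With a third candidate, or with weights in $\{1,2\}$, the problem is NP-hard for $k=2$ on planar graphs of maximum degree three.
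These results decide, under standard assumptions, whether \gm{} is FPT in $k$ for every fixed number of candidates, every fixed bound on the weights, and every graph class closed under topological minors.
\end{abstract}

\section{Introduction}

Whoever draws the boundaries of electoral districts has a large say in who wins them.
The two standard tools are \emph{packing}, which confines opposing voters to a few districts, and \emph{cracking}, which spreads the remaining ones over districts that they narrowly lose.
We ask how hard it is to use these tools optimally.

Cohen-Zemach et al.\ posed this question on graphs~\cite{cohen}, and we use the formulation of Ito et al.~\cite{ito}.
Each vertex casts some number of votes for one candidate.
\gm{} asks for a partition into $k$ connected districts in which a preferred candidate beats every rival.
The model places no constraint on district populations, and tied districts count against the preferred candidate.

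In 2019, Ito et al.\ showed NP-completeness on the planar graph $K_{2,n}$ with two candidates, two districts, and large weights~\cite{ito}.
They also showed it for unit weights and four candidates when $k$ is part of the input.
Bentert et al.\ proved NP-hardness on unit weight paths with many candidates, and asked which graph classes become tractable when the number of candidates is constant~\cite{bentert}.
In 2024, Dippel et al.\ studied the variant that maximizes the number of districts won~\cite{dippel}.
They solved it in polynomial time for bounded treewidth, a constant number of candidates, and polynomial weights.
On unit weight planar graphs, they proved NP-hardness with two candidates and large $k$, and gave an approximation algorithm.

Since $k$ is often small in practice, one would like a fixed parameter tractable (FPT) algorithm.
Gupta et al.\ found one for paths~\cite{gupta}, and the hardness of $K_{2,n}$ led them to restrict attention to forests.
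Fraser et al.\ extended the algorithm to trees with a constant number of leaves and proved that \uwgm{} is W[2]-hard on trees~\cite{fraser}.
However, their reductions create one candidate for each element of a \probname{Set Cover} instance.
This leaves open the case of a planar map with few districts and few parties.
To our knowledge, not even an XP algorithm was known there for unit weights.

In this paper, we settle this case.
For \uwgm{} with two candidates, we give
\begin{itemize}
\item a $2^{O(\sqrt k)}n^{O(1)}$ time algorithm for planar graphs (Theorem~\ref{thm:planar}),
\item an FPT algorithm for graphs excluding a fixed topological minor, such as graphs of bounded genus or bounded degree (Theorem~\ref{thm:top}), and
\item an $n^{k/2+O(1)}$ time algorithm for all graphs (Theorem~\ref{thm:xp}).
\end{itemize}
The problem is W[1]-hard on general graphs, and under the Exponential Time Hypothesis (ETH) the first and third exponents are optimal up to constant factors (Theorem~\ref{thm:w1}).
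If we allow a third candidate or vertices of weight 2, it becomes NP-hard with only two districts, on planar graphs of maximum degree three (Theorems~\ref{thm:weights} and~\ref{thm:three}).
Corollary~\ref{cor:all} combines these results into a classification of all classes closed under topological minors.

Our starting point is that, with two candidates and unit weights, cracking can always be done without waste.
It remains to choose the packed region.
We show that some successful choice has at most $k$ neighbors, although the districts themselves may be large.
An exchange argument then confines these neighbors to a set which spans a graph of small treewidth once everything else is contracted.
Excluded topological minors are also known to mark the frontier of tractability for first-order logic with connectivity predicates~\cite{pilipczuk}.
That logic cannot compare vote totals, and we do not use its model checking algorithm.

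\section{Preliminaries}

Graphs are simple and undirected, and $n$ is the number of vertices of $G=(V,E)$.
For $L\subseteq V$, we write $\cc(L)$ for the number of components of $G[L]$, and $N(L)$ for the vertices outside $L$ with a neighbor in $L$.
A \emph{cut vertex} is a vertex whose deletion increases the number of components.
A graph is \emph{subcubic} if its maximum degree is at most three.
It is a \emph{topological minor} of $G$ if one of its subdivisions is a subgraph of $G$.

\begin{definition}
A \textbf{district-partition} of $G$ is a partition of $V$ into nonempty connected sets, called \textbf{districts}.
Each vertex $v$ casts $w(v)$ votes for the candidate $\chi(v)$.
A candidate \textbf{leads} a district if nobody receives more votes there, and \textbf{wins} it if they are the only leader.
\end{definition}

\problembox{Gerrymandering}
{A graph $G$, candidates $C$, functions $\chi:V\to C$ and $w:V\to\mathbb{N}$, a candidate $p\in C$, and an integer $k$.}
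{Does $G$ have a district-partition with $k$ districts in which the number won by $p$ exceeds the number led by each other candidate?}

\uwgm{} is the case $w\equiv1$.
When $k=2$, $p$ must win both districts.
When $C=\{p,q\}$, the \emph{margin} $\mu(D)$ of a set $D$ is its number of votes for $p$ minus its number of votes for $q$.
In this case $p$ needs $\lfloor k/2\rfloor+1$ districts of positive margin.

A problem is \emph{FPT} in $k$ if it can be solved in time $f(k)n^{O(1)}$, and \emph{XP} if it can be solved in time $n^{f(k)}$, for a computable $f$.
See~\cite{cygan} for W[1]-hardness, ETH, and treewidth.
We use the following published facts.

\begin{itemize}
\item[(F1)] Deciding Hamiltonicity of 3-connected cubic planar graphs is NP-hard~\cite{gjt}.
\item[(F2)] \is{} is W[1]-hard in the solution size $r$. Under ETH, it has no $f(r)n^{o(r)}$ algorithm, and no $2^{o(\sqrt n)}$ algorithm on planar graphs~\cite[Chapters 13--14]{cygan}.
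\item[(F3)] If every vertex of a planar graph is within distance $6$ of one of $m$ given vertices, then the treewidth is $O(\sqrt m)$~\cite{dfht}.
\item[(F4)] There is an integer $\gamma_h=O(h^2)$, $\gamma_h\ge1$, such that every $m$-vertex graph without a $K_h$ topological minor has at most $\gamma_hm$ edges~\cite{bt}.
\item[(F5)] For a computable $f$, every graph without a $g\times g$ grid minor has treewidth at most $f(g)$~\cite{gm5}. A model of this minor, if one exists, can be found in time $f(g)n^{O(1)}$~\cite{gm13}.
\end{itemize}

\section{NP-Hardness in Planar Graphs with Two Districts}

In this section, we show that a third candidate or a second weight makes the problem hard for $k=2$.
Both reductions are built on one skeleton graph.
It uses the duality between Hamiltonian cycles and large cuts with connected sides, which Haglin and Venkatesan used to show that such cuts are hard to find~\cite{hv} (see also~\cite{duarte}).

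\begin{definition}\label{def:skeleton}
Let $H_0$ be a 3-connected cubic plane graph.
Replace one vertex by a triangle, with each corner taking one of its edges, and join a new vertex inside the triangle to the three corners.
Call the result $H_1$, let $\nu=|V(H_1)|$, and let $e$ be an edge at the new inner vertex.
Add edges to $H_1$ to obtain a triangulation $T$, and let $T^*$ be its cubic planar dual.

The \textbf{skeleton} $H$ is a subdivision of $T^*$ with \textbf{loads} $\lambda:V(H)\to\mathbb Z$.
Subdivide the dual of $e$ with two vertices $u^-$ and $u^+$, of loads $-(\nu-1)$ and $\nu-1$.
Subdivide the dual of every other edge of $H_1$ with three vertices, of loads $1,-2,1$ in this order.
The vertices of $T^*$ have load $0$.
Let $m=|V(H)|$.
A \textbf{split} is a set $A\subseteq V(H)$ with $u^-\in A$ and $u^+\notin A$ such that $A$ and its complement are connected.
\end{definition}

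\begin{lemma}\label{lem:split}
Every split has $\lambda(A)\le0$. Some split has $\lambda(A)=0$ if and only if $H_0$ is Hamiltonian.
\end{lemma}

\begin{proof}
A Hamiltonian cycle of $H_1$ uses exactly two of the three edges leaving the inserted $K_4$.
Moreover, any two corners are joined by a Hamiltonian path of this $K_4$ through $e$.
So $H_0$ is Hamiltonian if and only if $H_1$ has a Hamiltonian cycle through $e$.

Let $x,u^-,u^+,y$ be the subdivided dual of $e$, and let $A$ be a split.
If $x\notin A$, then $A=\{u^-\}$, and if $y\in A$, then $A=V(H)\setminus\{u^+\}$.
Both sets have load $-(\nu-1)<0$.
Otherwise, both sides contain vertices of $T^*$.
A subdivided edge is then cut once if its ends are on different sides, and is not cut otherwise.
Hence $A$ divides $T^*$ into two connected sides, and the cut edges are dual to a cycle of $T$ through $e$.

The edge $e$ contributes $-(\nu-1)$ to $\lambda(A)$.
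Every other edge of $H_1$ on this cycle contributes one of the partial sums $0,1,-1,0$, and all remaining edges contribute $0$.
The cycle has at most $\nu$ edges, so $\lambda(A)\le0$, and equality forces it to be a Hamiltonian cycle of $H_1$.
Conversely, given such a cycle through $e$, take the side of $x$ together with $u^-$ and the first subdivision vertex of every other cut edge.
This is a split of load $0$.
\end{proof}

We realize the loads by attaching trees to the skeleton.
The danger is that $p$ could win a district inside an attached tree.
In the first construction, parity makes such a district useless.

\begin{definition}\label{def:weights}
Let all vertices of $H$ vote for $q$, with weight $1$ at $u^-$ and $u^+$ and weight $2$ elsewhere.
Subdivide the edge $u^-u^+$ with $m$ \emph{spare} vertices of weight $2$ voting for $q$.
To each vertex $x$ of degree two in $H$, attach a possibly empty path of weight $2$ vertices which all vote for one candidate.
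Its margin is $2m\lambda(x)$ if $x\ne u^\pm$, and $2m(\lambda(x)+1)$ if $x=u^-$.
The path at $u^+$ is chosen to make the total margin $2$.
This is possible because exactly two vertices have odd weight.
\end{definition}

\begin{theorem}\label{thm:weights}
\gm{} is NP-hard on subcubic planar graphs with $k=2$, two candidates, and weights in $\{1,2\}$.
\end{theorem}

\begin{proof}
The graph of Definition~\ref{def:weights} is subcubic, planar, and of polynomial size.
Candidate $p$ wins both districts if and only if both have margin $1$.
By parity, this requires $u^-$ and $u^+$ to be separated.

In any partition separating them, each attached path stays with its skeleton vertex.
Thus the district of $u^-$ is described by a split $A$ and a number $i\in\{0,\dots,m\}$ of spare vertices, and every such pair describes a partition.
The margin of this district is
\[
2m(\lambda(A)+1)-(2|A|-1)-2i.
\]
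This is negative if $\lambda(A)<0$.
If $\lambda(A)=0$, it equals $1$ for $i=m-|A|$.
The claim follows from Lemma~\ref{lem:split} and (F1).
\end{proof}

For unit weights, we adapt the weight branches of Fraser et al.~\cite{fraser}, in which a vote for $p$ is paired with a leaf voting for a rival.
With two rivals, such pairs can give $p$ a large lead over both.

\begin{definition}\label{def:three}
Let $C=\{p,q,q'\}$ and $M=2m+1$.
For each vertex $x$ of degree two in $H$, let $\sigma(x)=2M\lambda(x)$ if $x\neq u^\pm$, and $\sigma(x)=M(2\lambda(x)+1)$ otherwise.
Add a vertex $x'$ adjacent to $x$.
These vertices and all vertices of $H$ vote for $q$.
If $\sigma(x)\ne0$, attach two \emph{arms} to $x'$, one for each rival $z\in\{q,q'\}$.
\begin{itemize}
\item If $\sigma(x)>0$, the arm is a path of $\sigma(x)$ vertices voting for $p$, each with its own leaf voting for $z$.
\item If $\sigma(x)<0$, the arm is a path of $-\sigma(x)$ vertices voting for $z$.
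\end{itemize}
Each path is attached at one end, and all weights are $1$.
\end{definition}

In the two arms at $x'$ together, $p$ has $\sigma(x)$ more votes than each rival.
The values $\sigma(x)$ are multiples of $M$ which sum to $2M$.
Only $\sigma(u^-)$ and $\sigma(u^+)$ are odd multiples, and none equals $M$.

\begin{theorem}\label{thm:three}
\uwgm{} is NP-hard on subcubic planar graphs with $k=2$ and three candidates.
\end{theorem}

\begin{proof}
The graph of Definition~\ref{def:three} is subcubic, planar, and of polynomial size.
First, let $A$ be a split of load $0$, and put each attached tree on the side of its skeleton vertex.
On each side, $\sigma$ sums to $M$.
So $p$ is ahead of $q'$ by $M$ and of $q$ by at least $M-2m=1$, and wins both districts.

Now suppose $p$ wins both districts of some partition.
A district which meets an arm at $x'$ but avoids $x'$ lies inside that arm.
It contains the leaf of each of its vertices voting for $p$, since that leaf could not reach $x'$ in the other district.
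Such a district is not won by $p$.
Hence the arms stay with $x'$, and the lead of $p$ over $q'$ in a district $D$ is $\sum_{x'\in D}\sigma(x)$.

The two leads are positive multiples of $M$ with sum $2M$, so both equal $M$.
Since no $\sigma(x)$ equals $M$, no district consists only of $x'$ and its arms, so $x'$ stays with $x$.
Parity then separates $u^-$ from $u^+$.
The district of $u^-$ therefore meets $H$ in a split $A$ with $M(2\lambda(A)+1)=M$, that is, $\lambda(A)=0$.
Apply Lemma~\ref{lem:split} and (F1).
\end{proof}

The same skeleton shows that the standard treatment of ties matters.

\begin{observation}\label{obs:ties}
If tied districts were awarded to $p$, then \uwgm{} would be NP-hard on subcubic planar graphs with $k=2$ and two candidates.
\end{observation}

\begin{proof}
In Definition~\ref{def:weights}, use weight $1$ everywhere and let $M=2m+1$.
Give the path at $x\ne u^\pm$ margin $M\lambda(x)$ and the path at $u^-$ margin $M\lambda(u^-)+m$.
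Choose the path at $u^+$ to make the total $0$, so that both districts need margin $0$.
A district avoiding $u^-$ and $u^+$ either lies in one attached path or has margin not divisible by $M$.
So $u^-$ and $u^+$ are separated.
The district of $u^-$ has margin $M\lambda(A)+m-|A|-i$, which is $0$ for some $i\in\{0,\dots,m\}$ exactly when $\lambda(A)=0$.
\end{proof}

\section{W[1]-Hardness with Two Candidates}

For the rest of the paper, $C=\{p,q\}$ and all weights are $1$, unless stated otherwise.
We begin with a characterization on which both the lower bound and the algorithms rest.
The set $L$ is the region that $p$ concedes by packing.

\begin{lemma}\label{lem:crack}
Let $G$ be connected and $1\le s\le k\le n$.
Then $p$ can win at least $s$ of $k$ districts if and only if some $L\subseteq V$ has $\cc(L)\le k-s$ and $\mu(V\setminus L)\ge s$.
\end{lemma}

\begin{proof}
Given $s$ districts won by $p$, let $L$ be the union of the other $k-s$.

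For the converse, we first show that a connected set $K$ with $\mu(K)\ge i\ge1$ can be divided into $i$ winning districts.
Let $i\ge2$, root a spanning tree of $K$, and take a deepest vertex whose subtree has positive margin.
This vertex has margin at most $1$ and the subtrees of its children have margin at most $0$, so its subtree has margin exactly $1$.
Make it a district, and apply induction to the connected remainder.

Now take $L$ inclusion-maximal subject to the two conditions.
If $L=\emptyset$, divide $V$ into $s$ winning districts.
Otherwise, adding a vertex of $N(L)$ to $L$ does not increase $\cc(L)$, and neither does adding a component of $G-L$.
Maximality thus gives $\mu(V\setminus L)=s$, and $\mu(K)\ge1$ for each component $K$ of $G-L$.
Divide each $K$ into $\mu(K)$ winning districts, and make each component of $G[L]$ a district.

In either case we have at most $k$ districts, and $p$ wins at least $s$.
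While there are fewer than $k$, divide some district into two connected parts.
If it had positive margin, then so does one of the parts.
\end{proof}

Dippel et al.\ reduced \is{} to maximizing the number of districts won, with $k$ equal to the order of the source graph~\cite{dippel}.
We also start from \is{}, but make $k$ linear in the solution size.

\begin{definition}\label{def:is}
Let $(H,r)$ be an instance of \is{}, where we may assume that $H$ is connected and $1\le r\le|V(H)|$.
The graph $G$ contains the vertices of $H$, which vote for $p$, but not its edges.
Add the following vertices voting for $q$:
\begin{itemize}
\item for each $x\in V(H)$, a \emph{guard} adjacent to $x$;
\item for each $xy\in E(H)$, an \emph{edge vertex} adjacent to $x$ and $y$;
\item a \emph{hub} adjacent to all of $V(H)$ or, if $H$ is a plane graph, one hub in each face, adjacent to the vertices on that face.
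\end{itemize}
To each of these, attach a path of $|V(H)|+2$ more vertices voting for $q$.
The vertex and its path form a \emph{cluster}.
Finally, attach two leaves voting for $p$ to one hub, and set $k=2r+3$.
\end{definition}

\begin{theorem}\label{thm:w1}
\uwgm{} with two candidates is W[1]-hard with respect to $k$.
Under ETH, it has no $f(k)n^{o(k)}$ algorithm, and no $2^{o(\sqrt k)}n^{O(1)}$ algorithm on planar graphs.
\end{theorem}

\begin{proof}
Definition~\ref{def:is} has polynomial size and preserves planarity, so by (F2) it suffices to prove equivalence.
By Lemma~\ref{lem:crack}, $G$ is a YES-instance exactly when some $L$ has $\cc(L)\le r+1$ and $\mu(V\setminus L)\ge r+2$.

First, let $I$ be an independent set of size $r$.
Let $L$ contain everything except $I$ and the two leaves, so that $\mu(V\setminus L)=r+2$.
Every edge of $H$ has an end in $L$.
This end connects the edge vertex to a hub, and in the planar case it also connects the hubs on the two sides of the edge.
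So the components of $L$ are the $r$ guard clusters of $I$ and one other.

Now let $L$ satisfy both conditions, and let $I=V(H)\setminus L$.
Then $|I|\ge r$.
Each cluster has more votes than $p$ has in total, so $L$ meets every cluster.
Hence the guard cluster of each vertex of $I$ contains a component of $L$, and so does the cluster of each edge inside $I$.
A further component meets a hub cluster.
Since $\cc(L)\le r+1$, no edge lies inside $I$.
\end{proof}

\section{XP Algorithm and the Structure of Solutions}

To pass information across cut vertices, we need a version of the condition in Lemma~\ref{lem:crack} in which one vertex can stand for a whole subgraph.
Each vertex $x$ has two \emph{tables}, $a_x:\{0,\dots,t\}\to\mathbb Z_{\ge0}$ and $b_x:\{0,\dots,t\}\to\mathbb Z$.
A \emph{plan} is a pair $(L,j)$ with $L\subseteq V$ and $j:V\to\{0,\dots,t\}$.
One may think of $j(x)$ as the number of districts conceded inside the subgraph represented by $x$.
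The \emph{cost} of the plan is $\cc(L)+\sum_xj(x)$.
We set
\[
\val(x)=\begin{cases}a_x(j(x))&\text{if }x\in L,\\ b_x(j(x))&\text{if }x\notin L,\end{cases}
\qquad \val(U)=\sum_{x\in U}\val(x),
\]
and call $\val(V)$ the \emph{value} of the plan.

\problembox{Packing}
{A connected graph $G$, a target $s\in\mathbb Z$, a budget $t\ge0$, and tables $a_x\ge0$ and $b_x$ for each vertex $x$.}
{Is there a \emph{solution}, i.e.\ a plan of cost at most $t$ and value at least $s$?}

Lemma~\ref{lem:crack} is the case $a_x\equiv0$, $b_x\equiv\mu(x)$, and $t=k-s$.
If the graph of a \gm{} instance is disconnected, we apply the lemma to each component for all $k'\le k$ and $s\le\min\{k',\lfloor k/2\rfloor+1\}$, and combine the answers with a knapsack table.
So it suffices to solve \pk{} with $s+t\le k$.
Instances with $s\le0$, $t=0$, or $n\le2$ are easily solved directly, and we exclude them from now on.

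\begin{definition}
Let $P=\{x\in V:b_x(0)\ge1\}$.
For each $i\in\{0,\dots,t\}$, let $\prec_i$ order $V$ by nonincreasing $b_x(i)-a_x(0)$, with ties broken in a fixed way.
Let $\rank_i(x)$ be the position of $x$ in this order.
A solution is \textbf{canonical} if it maximizes $|L|$ and, subject to this, minimizes $\sum_{x\notin L}\rank_{j(x)}(x)$.
\end{definition}

The next lemma says that a canonical solution has a small boundary.
It also says that, with few exceptions, such a solution passes over a better vertex only when that vertex is needed for connectivity.

\begin{lemma}\label{lem:canon}
Let $(L,j)$ be a canonical solution and $S=N(L)$.
\begin{enumerate}
\item[(i)] We have $|S|\le s$, and $b_u(j(u))\ge1$ for every $u\in S$. In particular, if $u\in S\setminus P$, then $j(u)\ge1$.
\item[(ii)] Let $u\in S$ and $i=j(u)\ge1$. Suppose $y\prec_iu$, $y\notin P$, and $j(y)=0$. Then $y$ is a cut vertex of $G-S$ or the only neighbor of $u$ in $L$.
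\end{enumerate}
\end{lemma}

\begin{proof}
(i) Assume $S\neq\emptyset$, and let $U\subseteq V\setminus L$ be a connected set meeting $S$.
Moving $U$ into $L$ and setting $j=0$ on $U$ does not raise the cost, and leaves a value of at least $\val(V)-\val(U)$.
Since $|L|$ is maximum,
\[
\val(V)-\val(U)\le s-1,\qquad\text{and hence}\qquad \val(U)\ge1.
\]
Taking $U=\{u\}$ gives $b_u(j(u))\ge1$.
Every component of $G-L$ meets $S$, so we can partition $V\setminus L$ into connected sets $U_u\ni u$, one for each $u\in S$.
As $\val(L)\ge0$, any $u\in S$ gives $|S|-1\le\val(V)-\val(U_u)\le s-1$.

(ii) Let $L'=(L\cup\{u\})\setminus\{y\}$, and exchange the values of $j$ at $u$ and $y$.
Since $y\notin P$, we have $b_y(0)\le0\le a_y(0)$.
So before the exchange, $u$ and $y$ contribute at most $b_u(i)+a_y(0)$.
Afterwards they contribute $a_u(0)+b_y(i)$, which is at least as much because $y\prec_iu$.

If $y\notin L$, then $\cc(L')\le\cc(L)$ and $|L'|>|L|$, a contradiction.
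So $y\in L$.
Suppose that $y$ is not a cut vertex of $G-S$ and that $u$ has a neighbor in $L\setminus\{y\}$.
Since $L$ is a union of components of $G-S$, we get $\cc(L')\le\cc(L\setminus\{y\})\le\cc(L)$.
The new plan is then a solution with $|L'|=|L|$ and a smaller sum of ranks, again a contradiction.
\end{proof}

\begin{theorem}\label{thm:xp}
\uwgm{} with two candidates can be solved in time $n^{k/2+O(1)}$ on all graphs.
\end{theorem}

\begin{proof}
We test the condition of Lemma~\ref{lem:crack} for some $s\le\lfloor k/2\rfloor+1$.
By Lemma~\ref{lem:canon}(i), we may assume that $L$ is a union of components of $G-S$ for a set $S$ of at most $s$ vertices.
Try every such $S$.
The best $L$ consists of the $k-s$ components of most negative margin, or of all negative components if there are fewer.
\end{proof}

Both FPT algorithms use two further tools.
The first lets us assume that $G$ is 2-connected without increasing the target or the budget.

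\begin{lemma}\label{lem:blocks}
\pk{} can be decided in polynomial time using at most $2st$ queries for each block $B$ of $G$.
Each query is a \pk{} instance on $B$ with target $s$ and budget at most $t$.
\end{lemma}

\begin{proof}
If $G$ has one block, one query suffices.
Otherwise, let $B$ be a leaf block with cut vertex $v$, let $B'=V(B)\setminus\{v\}$, and let $G'=G-B'$.
Both $G[B']$ and $G'$ are connected.

For a plan $(L',j')$ on $B'$, define its \emph{in-cost} as $\cc(L'\cup\{v\})-1+\sum j'$ and its \emph{out-cost} as $\cc(L')+\sum j'$.
The cost of a plan on $G$ is its cost on $G'$, plus its in-cost on $B'$ if $v\in L$ or its out-cost on $B'$ if $v\notin L$.
Let $\alpha(i)$ and $\beta(i)$ be the largest values on $B'$ with in-cost and out-cost at most $i$, respectively.
Both functions are nondecreasing, and $\beta\le\alpha$.
Taking $L'=B'$ shows that $\alpha\ge0$ and that $\beta(i)\ge0$ for $i\ge1$.
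Also, $\beta(0)=\sum_{x\in B'}b_x(0)$.

For $a\ge0$ and $1\le\tau\le t$, let $Q(a,b,\tau)$ be the query on $B$ with budget $\tau$ in which the tables of $v$ are replaced by the constants $a$ and $b$.
Its answer is YES if and only if
\[
\max\{a+\alpha(\tau-1),\ b+\beta(\tau)\}\ge s.
\]
Let $R=\sum_{x\in V(G')}b_x(0)$, and first ask $Q(0,R,t)$.
If $\alpha(t-1)\ge s$, we obtain a solution on $G$ by putting all of $G'$ in $L$.
If $R+\beta(t)\ge s$, we obtain one by leaving all of $G'$ out.
So on a YES answer we accept.

Otherwise, $\alpha(t-1)<s$ and $R+\beta(t)<s$.
No solution spends its whole budget on $B'$, since it would then have cost $0$ on $G'$ and total value at most $R+\beta(t)$.
For $0\le i<t$, we have $0\le\alpha(i)<s$, and $Q(a,R,i+1)$ tests whether $\alpha(i)\ge s-a$.
For $1\le i<t$, we have $0\le\beta(i)<s$, and $Q(0,b,i)$ tests whether $\beta(i)\ge s-b$.
Letting $a$ and $b$ range over $1,\dots,s$ determines all these values, with at most $2st$ queries in total.
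We then continue with the equivalent instance on $G'$ in which $v$ has the tables
\begin{align*}
a'_v(\tau)&=\max_{0\le i\le\min\{\tau,t-1\}}\bigl(a_v(\tau-i)+\alpha(i)\bigr),\\
b'_v(\tau)&=\max_{0\le i\le\min\{\tau,t-1\}}\bigl(b_v(\tau-i)+\beta(i)\bigr).
\end{align*}

Finally, the numbers stay small.
Consider the sum, over all vertices, of the largest absolute value of a table entry.
It does not grow when we pass to $G'$, and it grows by at most $s$ in a query.
\end{proof}

The second tool searches for a solution whose boundary lies in a given set $X\subseteq V$.
Let $G_X$ be obtained from $G$ by contracting each component of $G-X$ to one vertex.

\begin{lemma}\label{lem:test}
Let $G_X$ have treewidth $\omega$.
There is a test, running in $2^{O(\omega)}$ times polynomial time, which accepts only YES-instances and which accepts if some solution has $N(L)\subseteq X$.
\end{lemma}

\begin{proof}
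If $N(L)\subseteq X$, then each component $K$ of $G-X$ lies inside $L$ or avoids $L$.
Give its contracted vertex the table $a_K(i)=\max\sum_{x\in K}a_x(j(x))$, where the maximum is over all $j$ summing to $i$ on $K$, and define $b_K$ likewise.
These tables can be computed in polynomial time.
The resulting instance on $G_X$ has a solution exactly when $G$ has a solution that divides no component of $G-X$.

To solve it, compute a tree decomposition of width $O(\omega)$ in time $2^{O(\omega)}n^{O(1)}$~\cite[Chapter 7]{cygan}.
Add a universal vertex $z$ to the graph and to every bag.
Then $\cc(L)$ is the least number of edges at $z$ in a connected subgraph with vertex set $L\cup\{z\}$.
We run the rank-based \probname{Steiner Tree} dynamic program of Bodlaender et al.~\cite{bckn}, with $z$ as the only terminal and with two changes.
First, edges have weight $0$, and when a vertex $x\ne z$ is forgotten, we choose $j(x)$ and add $-\val(x)$ to the weight.
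Second, an extra index in $\{0,\dots,t\}$ counts the chosen edges at $z$ plus the chosen values of $j$.
The pruning step of~\cite{bckn} reduces any weighted family of partitions of a bag to $2^{O(\omega)}$ members while preserving the optimum for every completion.
We apply it separately for each index.
\end{proof}

\section{Subexponential Algorithm w.r.t.\ $k$ in Planar Graphs}

Let $G$ be a 2-connected plane graph.
Form the planar graph $G^+$ by adding a vertex in each face, adjacent to all vertices on that face.
All distances in this section are measured in $G^+$.

\begin{observation}\label{obs:near}
For every $S\subseteq V$, each cut vertex of $G-S$ is within distance $2$ of $S$.
\end{observation}

\begin{proof}
Suppose no face at $y$ contains a vertex of $S$.
The faces of $G$ are bounded by cycles, so any two consecutive neighbors of $y$ are joined by a path avoiding $S\cup\{y\}$.
Hence $y$ is not a cut vertex of $G-S$.
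\end{proof}

With Lemma~\ref{lem:canon}, this shows that, outside $P$, the prefix of each order $\prec_i$ reached by a canonical solution lies close to a set of only $s+t$ vertices.
We would like to take the union of these prefixes as $X$, but guessing their lengths is too expensive.
Instead, we measure a prefix by the size of a greedily chosen scattered subset, and guess this size up to an additive $\sqrt{s+t}$.
Describing a large set through a short greedy record is in the spirit of the container method~\cite{kw}.

\begin{definition}\label{def:guess}
Let $r=\lceil\sqrt{s+t}\,\rceil$.
A \textbf{guess} consists of a set $J\subseteq\{1,\dots,t\}$ with $\sum_{i\in J}i\le t$, and positive integers $(c_i)_{i\in J}$ with $\sum_{i\in J}c_i\le3r$.

Fix a maximal set $A\subseteq P$ whose vertices are pairwise at distance at least $5$.
Each guess defines a set $X$ as follows.
Start with $X=P$, and call the vertices of $A$ \emph{centers}.
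For each $i\in J$ in increasing order, scan $V$ in the order $\prec_i$.
Add each scanned vertex to $X$, and make it a center if it is at distance at least $5$ from all current centers.
End this scan when it has created $c_ir$ centers or exhausted $V$.
\end{definition}

\begin{lemma}\label{lem:guess}
There are $2^{O(r)}$ guesses.
If $|A|<s$, then $G_X$ has treewidth $O(r)$ for every guess.
For every canonical solution $(L,j)$, some guess has $N(L)\subseteq X$.
\end{lemma}

\begin{proof}
The set $J$ is a partition of an integer that is at most $t$, and there are $2^{O(\sqrt t)}$ of those~\cite{hr}.
There are at most $2^{3r}$ sequences of positive integers with sum at most $3r$.
This proves the first claim.

If $|A|<s$, there are at most $s+3r^2\le4r^2$ centers, and every vertex of $X$ is within distance $4$ of one.
We may assume $X\neq\emptyset$, as otherwise $G_X$ is a single vertex.
Contract the components of $G-X$ inside $G^+$.
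Each contracted vertex is adjacent to $X$, and each face vertex is adjacent to a vertex of $G_X$.
So we obtain a planar supergraph of $G_X$ in which every vertex is within distance $6$ of a center.
By (F3), its treewidth is $O(r)$.

For the last claim, let $S=N(L)$ and $S'=S\cup\{x:j(x)>0\}$.
Then $|S'|\le s+t\le r^2$ by Lemma~\ref{lem:canon}(i).
Take $J=\{j(u):u\in S\}\setminus\{0\}$.
Its elements are distinct and sum to at most $t$, so $|J|\le\sqrt{2t}\le2r$.
For $i\in J$, let $u_i$ be the last vertex under $\prec_i$ among those $u\in S$ with $j(u)=i$.

We choose the numbers $c_i$ in increasing order of $i$.
Given the earlier scans, let $m_i$ be the number of centers that scan $i$ would create up to and including $u_i$, and set $c_i=\lfloor m_i/r\rfloor+1$.
Since $c_ir>m_i$, scan $i$ reaches $u_i$.
The vertices $u\in S$ with $j(u)=0$ lie in $P$, so $S\subseteq X$.

It remains to bound $\sum c_i$.
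Let $y$ be a center counted by $m_i$.
By the maximality of $A$, we have $y\notin P$.
If $y\notin S'$, then Lemma~\ref{lem:canon}(ii) shows that $y$ is a neighbor of $u_i$ or a cut vertex of $G-S$.
By Observation~\ref{obs:near}, $y$ is within distance $2$ of $S'$ in every case.
No vertex is within distance $2$ of two centers, so $\sum m_i\le|S'|\le r^2$.
Therefore $\sum c_i\le r+|J|\le3r$.
\end{proof}

\begin{theorem}\label{thm:planar}
\uwgm{} with two candidates can be solved deterministically in time $2^{O(\sqrt k)}n^{O(1)}$ on planar graphs.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:crack} and~\ref{lem:blocks}, it suffices to solve polynomially many \pk{} instances on 2-connected plane graphs with $s+t\le k$.
Compute the set $A$ of Definition~\ref{def:guess}.

Suppose $|A|\ge s$.
Delete the vertices of $A$ one at a time.
By Observation~\ref{obs:near}, the graph stays connected.
So the plan with $L=V\setminus A$ and $j\equiv0$ has cost at most $1\le t$ and value at least $s$, and we accept.

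Otherwise, run the test of Lemma~\ref{lem:test} for every guess, and accept if one of the tests accepts.
Correctness and the running time follow from Lemma~\ref{lem:guess}.
\end{proof}

\section{FPT Algorithm w.r.t.\ $k$ in Graphs Excluding a Topological Minor}

In this section, $G$ is a 2-connected graph with no $K_h$ topological minor.
Deleting one vertex can now create cut vertices all over a large grid, so the planar argument fails.
We show that only a bounded number of vertices can be responsible for this, and we branch on them.
Set
\[
d=\gamma_h(s+1)^2\qquad\text{and}\qquad\rho=40d(s+t).
\]

A \emph{row} of a grid minor model is the union of the branch sets in one row of the grid, and a \emph{column} is defined likewise.
Rows are connected and pairwise disjoint, as are columns, and every row meets every column.

\begin{definition}
A set $Y$ of $\rho$ vertices is \textbf{spread} if its vertices lie in distinct rows of a model of a square grid minor of $G$.
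\end{definition}

\begin{lemma}\label{lem:hit}
Given a spread set $Y$, we can compute in polynomial time a set $Z$ of at most $16ds$ vertices with the following property.
If $|S|\le s$ and at least $\rho/2$ vertices of $Y$ are cut vertices of $G-S$, then $S\cap Z\ne\emptyset$.
\end{lemma}

\begin{proof}
Let $F$ consist of $Y$ and of every vertex $x\notin Y$ that has $s+2$ paths to $Y$ which pairwise share only $x$.
This set can be computed with maximum flows.
A \emph{pocket} is a component $K$ of $G-F$ with $|N(K)|\le s+1$.
Let $\Gamma$ be the graph on $F$ in which two vertices are adjacent if both lie in $N(K)$ for some pocket $K$.
Let $Z$ be the set of vertices with at least $\rho/(4s)$ $\Gamma$-neighbors in $Y$.

First, we bound $|Z|$.
Fix $U\subseteq F$.
For each pocket with at least two neighbors, choose a random pair of its neighbors and join them by a path through the pocket.
The distinct chosen pairs inside $U$ form a topological minor of $G$, so by (F4) there are at most $\gamma_h|U|$ of them.
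Each edge of $\Gamma[U]$ is chosen with probability at least $(s+1)^{-2}$.
Hence $\Gamma[U]$ has at most $d|U|$ edges.
Taking $U=Z\cup Y$ gives
\[
|Z|\cdot\frac{\rho}{4s}\le2d(|Z|+\rho).
\]
Since $2d\le\rho/(8s)$, it follows that $|Z|\le16ds$.

Now let $S$ be as in the statement.
Let $Y'$ consist of the vertices of $Y$ which are cut vertices of $G-S$ and whose rows avoid $S$, so that $|Y'|\ge\rho/2-s$.
Fix $y\in Y'$.
Some column avoids $S\cup\{y\}$, because there are at least $\rho>s+1$ columns.
So all rows avoiding $S\cup\{y\}$ lie in one component of $G-S-y$.
As $y$ is a cut vertex of $G-S$, it is adjacent to a different component $K_y$.
This component has a neighbor in $S$, since $G-y$ is connected.

The set $K_y$ contains no vertex of $Y'$.
It is therefore a component of $G-(S\cup Y')$ whose only neighbor in $Y'$ is $y$.
In particular, the sets $K_y$ are pairwise disjoint.
We discard two kinds of them.
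\begin{itemize}
\item Discard $K_y$ if it meets $Y$. Only vertices of $Y$ whose rows meet $S$ can lie in some $K_y$, so this discards at most $s$ sets.
\item Discard $K_y$ if it has a neighbor in $S\setminus F$. A vertex of $S$ adjacent to $s+2$ of the sets lies in $F$, since it can reach each corresponding $y$ through $K_y$. So this discards at most $s(s+1)$ sets.
\end{itemize}
At least $\rho/2-s(s+3)\ge\rho/4$ sets remain.
Each is separated from $Y$ by its at most $s+1$ neighbors, so it contains no vertex of $F$.
All its neighbors lie in $F$, so it is a pocket.
Some $x\in S$ is adjacent to at least $\rho/(4s)$ of these pockets.
It is then $\Gamma$-adjacent to the corresponding vertices $y$, and so $x\in Z$.
\end{proof}

\begin{corollary}\label{cor:yes}
If $P$ contains a spread set $Y$, then the \pk{} instance is a YES-instance.
\end{corollary}

\begin{proof}
Let $Z$ be given by Lemma~\ref{lem:hit}.
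Choose $S\subseteq Y\setminus Z$ inclusion-maximal such that $|S|\le s$ and $G-S$ is connected.
If $|S|<s$, then every vertex of $Y\setminus(Z\cup S)$ is a cut vertex of $G-S$.
There are at least $\rho-17ds\ge\rho/2$ of them, which contradicts $S\cap Z=\emptyset$.
So $|S|=s$, and the plan with $L=V\setminus S$ and $j\equiv0$ is a solution.
\end{proof}

\begin{theorem}\label{thm:top}
\uwgm{} with two candidates can be solved in time $f(k,h)n^{O(1)}$, for a computable $f$, on graphs with no $K_h$ topological minor.
\end{theorem}

\begin{proof}
We solve \pk{} by recursion on the target $s$.
Given a connected instance, we apply Lemma~\ref{lem:blocks} and answer each query on a 2-connected graph $G$ in three steps.

\emph{Step 1.}
We maintain $X_0=P$ and, for $1\le i\le t$, a prefix $X_i$ of $V\setminus P$ in the order $\prec_i$.
Initially $X_i=V\setminus P$.
Write $X=X_0\cup\dots\cup X_t$.
We repeat the following as long as $G_X$ has a square grid minor with $(t+1)(\rho+1)$ rows.

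The contracted vertices of $G_X$ are pairwise nonadjacent, so we can pick a vertex of $X$ in every row of the model.
Undoing the contractions gives a model in $G$, so any $\rho$ of the picked vertices form a spread set.
Some $X_i$ contains $\rho+1$ of them.
If $i=0$, accept by Corollary~\ref{cor:yes}.
Otherwise, shorten $X_i$ so that it ends just before the last of these $\rho+1$ vertices.
Store the other $\rho$ as $Y_i$, replacing any earlier $Y_i$.

This loop ends after at most $tn$ shortenings.
Afterwards, every shortened $X_i$ contains the spread set $Y_i$.
By (F5), the treewidth of $G_X$ is bounded in terms of $s$, $t$, and $h$.

\emph{Step 2.}
Run the test of Lemma~\ref{lem:test} on $X$, and accept if it does.

\emph{Step 3.}
For each shortened $X_i$, compute the set $Z_i$ given by Lemma~\ref{lem:hit} for $Y_i$.
For each $z\in Z_i$ and each $\tau\le t$ with $b_z(\tau)\ge1$, recursively solve the instance on the connected graph $G-z$ with target $s-b_z(\tau)$ and budget $t-\tau$.
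Accept if some call accepts, and reject otherwise.

The algorithm accepts only YES-instances, since a solution in Step 3 extends to $G$ by leaving $z$ outside $L$ with $j(z)=\tau$.
Conversely, let $(L,j)$ be a canonical solution, let $S=N(L)$, and suppose that Step 1 does not accept.
If $S\subseteq X$, then Step 2 accepts.
Otherwise, take $u\in S\setminus X$.
Then $u\notin P$, so $i=j(u)\ge1$.
Thus $X_i$ was shortened, and all of $Y_i$ precedes $u$ in $\prec_i$.
At most $t$ vertices have $j>0$.
By Lemma~\ref{lem:canon}(ii), at least $\rho-t-1\ge\rho/2$ vertices of $Y_i$ are cut vertices of $G-S$.
So $S$ contains some $z\in Z_i$, and $b_z(j(z))\ge1$ by Lemma~\ref{lem:canon}(i).
The restriction of $(L,j)$ to $G-z$ solves the call for $z$ and $\tau=j(z)$.

Finally, we bound the running time.
The target decreases in every call, so the recursion has depth at most $s$.
The blocks of a graph partition its edges.
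Each block receives at most $2st$ queries, and each query makes at most $16dst(t+1)$ calls.
So from one level of the recursion to the next, the total number of edges in all instances grows by a factor that depends only on $k$ and $h$.
Every recursive instance has an edge, so the number of calls is at most $|E|$ times a computable function of $k$ and $h$.
Apart from its recursion, each call takes FPT time.
\end{proof}

We can now state the classification.

\begin{corollary}\label{cor:all}
Fix integers $c\ge2$ and $W\ge1$, and a graph class $\mathcal G$ closed under topological minors.
Consider \gm{} on $\mathcal G$ with $c$ candidates and weights in $\{1,\dots,W\}$.
\begin{enumerate}
\item If $c=2$ and $W=1$, the problem is FPT in $k$ unless $\mathcal G$ contains all graphs, in which case it is XP and W[1]-hard.
\item If $c\ge3$ or $W\ge2$, the problem can be solved in polynomial time when $\mathcal G$ has bounded treewidth, and is otherwise NP-hard for $k=2$.
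\end{enumerate}
\end{corollary}

\begin{proof}
If $\mathcal G$ omits a graph on $h$ vertices, then none of its members has a $K_h$ topological minor.
So the first item follows from Theorems~\ref{thm:top}, \ref{thm:xp}, and~\ref{thm:w1}.

For bounded treewidth, we use dynamic programming as Dippel et al.\ do~\cite{dippel}, with one counter per candidate.
A state records the partition of the bag into districts, its refinement into the pieces connected so far, and the vote totals of these districts.
It also records how many districts are complete, how many of them $p$ wins, and how many each rival leads.
For fixed treewidth, $c$, and $W$, there are polynomially many states.

If $\mathcal G$ has unbounded treewidth, then by (F5) every planar graph is a minor of one of its members.
A subcubic minor is also a topological minor, so $\mathcal G$ contains all subcubic planar graphs.
Apply Theorem~\ref{thm:weights} or~\ref{thm:three}, giving no votes to any further candidates.
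\end{proof}

\section{Conclusion}

The W[2]-hardness of \gm{} on trees~\cite{fraser} suggested that a small number of districts is of little help to a mapmaker.
For two parties and unit weights, we have shown that it helps on every planar map, and on every class that excludes a topological minor.
Our algorithms use unit weights only through the inequality $\mu(v)\le1$ in Lemma~\ref{lem:crack}, so they also allow arbitrary weights on the vertices voting for the opponent.
By trying every $s\le k$, the two FPT algorithms also compute the largest number of districts that $p$ can win.
On the other hand, a third party, supporters of weight 2, or favorable tie-breaking each make two districts NP-hard.

Several questions remain open for two parties and unit weights.
We do not know whether the planar problem has a polynomial kernel, or whether subexponential time is possible on all graphs excluding a fixed minor.
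Our results also do not cover districts with prescribed populations, for which Lemma~\ref{lem:crack} no longer applies.

\end{document}
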